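\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bR}{\mathbf R}
\newcommand{\bW}{\mathbf W}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bG}{\mathbf G}
\newcommand{\bu}{\mathbf u}
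\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Balanced Stein-Encoder: Optimal Recovery of a Single Index\\
under a High-Dimensional Nuisance Modality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-modal studies often call for one score $\gamma^\top Z$ that carries what a modality $Z\in\RR^q$ adds to nuisance covariates $X\in\RR^p$. When $Z\mid X\sim\mathcal N(AX,\Omega^{-1})$ and $\gamma,A,\Omega$ have sparsity $s,s_A,s_\Omega$, the Stein-Encoder of Zhang, Xu, Shi and Guo has error bound $\sqrt{s\log q/n}+\sqrt{s_A\log(p\vee q)/n}+\sqrt{s_\Omega\log q/n}$. We remove the third term and square the second. If $A$ has $s_A$ nonzero entries, our estimator attains $\sqrt{s\log(eq/s)/n}+s_A\log p/n$. It allows a dense precision matrix, arbitrary dependence of the response on $X$, and a signal of any fixed Stein order, and it needs no moments of the response. If $s_A$ counts entries per row, the last term becomes $\sqrt s\,s_A\log p/n$. If $p$ is at most a small multiple of $n$, it disappears for every $A$. We prove matching minimax lower bounds for both kinds of sparsity under explicit conditions on the dimensions. The method combines a Stein identity that is exact for an inexact pilot score with covariate balancing, and never requires a consistent estimate of the regression of the response on $X$.
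\end{abstract}

\section{Introduction}

\subsection{Motivations and Objectives}

Cancer cohorts such as METABRIC record an outcome $Y$, a vector $X\in\RR^p$ of clinical and copy-number variables, and a vector $Z\in\RR^q$ of expression levels. To summarize the contribution of $Z$ by an interpretable score, \citet{zhang2026} use the model
\begin{equation}\label{eq:model}
Y=f(X,\gamma^\top Z)+\varepsilon,\qquad Z\mid X\sim\mathcal N(AX,\Sigma),
\end{equation}
with $f$ unknown. Their Stein-Encoder inserts estimates of $A$ and $\Omega=\Sigma^{-1}$ into a first- or second-order Stein moment of a probe $T(Y)$. Their main guarantee (Theorem 4.3) bounds the error in $\gamma$, up to sign, by
\begin{equation}\label{eq:old}
O_p\left(\sqrt{\frac{s\log q}{n}}+\sqrt{\frac{s_A\log(p\vee q)}{n}}+\sqrt{\frac{s_\Omega\log q}{n}}\right)
\end{equation}
when $\gamma$, $A$ and $\Omega$ have sparsity $s$, $s_A$ and $s_\Omega$. In low dimensions their rate is $\sqrt{(p+q)/n}$ (Theorem 4.2). Two of the three terms in \eqref{eq:old} pay for parameters of no direct interest. Our objective is to find out how much of this cost is unavoidable.

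Three lines of work bear on the question. The first treats single-index models without $X$. There, Lasso-type methods estimate a first-order signal without estimating $\Omega$ \citep{plan2016,lin2019}. For isotropic Gaussian features, \citet{neykov2016} handle sparse second-order signals, and \citet{damian2024} and \citet{chen2026} handle general orders. These results do not apply to \eqref{eq:model}, where the residual $Z-AX$ is unobserved.

The second line makes nuisance errors enter at second order through orthogonal moments. For a sparse target and a known moment function, \citet{cnss2018} obtain the rate $\sqrt s(\sqrt{\log q/n}+g_n^2)$ when all nuisance functions are estimated at rate $g_n$; see also \citet{kramer2026} for high-dimensional treatments. In our problem the nuisance functions would include $\E[T(Y)\mid X]$. This is an unrestricted function of $p$ variables, and it cannot be estimated at any uniform rate.

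The third line is the closest to ours. For one coefficient of a Gaussian linear model with dense nuisance coefficients, \citet{bfz2022} find the minimax rate $n^{-1/2}+r\log p/n$, where $r$ is the sparsity of the regression of the target covariate on the others. \citet{bcnz2019} show that one approximately sparse nuisance function can suffice for root-$n$ estimation of a scalar in a partially linear model. We take from these papers the insight that only one of the two regressions on $X$ has to be sparse. Here, however, the target is a vector with unknown support, its coordinates are coupled through an unknown dense $\Sigma$, the link is unknown and interacts with $X$, and all first-order moments may vanish.

\subsection{An Overview of Methods and Findings}

We construct the \emph{Balanced Stein-Encoder} from three ingredients. A corrected Stein identity turns a signal of any order into a first-order signal, and it holds exactly however poor the pilot score is. Balancing weights take the place of the outcome regression. Finally, a convex program solves for the Stein vector while refitting the nuisance regression along that vector, so $\Omega$ is never estimated. Table~\ref{tab:rates} gives the resulting rates.

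\begin{table}[H]
\centering
\caption{Error bounds for $\gamma$, with $\delta_n=\sqrt{s\log(eq/s)/n}$.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Setting & \citet{zhang2026} & This paper\\
\midrule
$p,q=o(n)$, no sparsity & $\sqrt{(p+q)/n}$ & $\sqrt{q/n}$\\
$p\le c_*n$, sparse $\gamma$ & \eqref{eq:old} & $\delta_n$, for every $A$\\
$A$ has $s_A$ nonzero entries & \eqref{eq:old} & $\delta_n+s_A\log p/n$\\
$A$ has $s_A$ nonzero entries per row & \eqref{eq:old}; see Section~\ref{sec:lower} & $\delta_n+\sqrt s\,s_A\log p/n$\\
\midrule
$\Omega$ in high dimensions & sparse & may be dense\\
Stein order & $1$ or $2$ & any fixed order\\
\bottomrule
\end{tabular}
\end{table}

For instance, with $s$ bounded and $s_A\asymp\sqrt n/\log p$, the bound \eqref{eq:old} is at least of order $n^{-1/4}$, while ours is $\sqrt{\log q/n}$. All four new rates are minimax optimal under the conditions of Theorem~\ref{thm:lower}. For row sparsity, our nuisance term improves on that of \eqref{eq:old} when $s\,s_A\log p\ll n$. Beyond that point, our lower bound gives settings in which no estimator attains \eqref{eq:old}. The regularity conditions of \citet{zhang2026} are in a supplement that was not available to us, so all comparisons refer to the rates displayed in their main text.

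\textbf{Organization of the Paper.} Section~\ref{sec:setup} states the assumptions and Section~\ref{sec:method} builds the estimator. Section~\ref{sec:theory} covers identification, rates, optimality and downstream use. Section~\ref{sec:significance} discusses significance and limitations. The Supplementary Materials, which follow the main text, contain all proofs.

\textbf{Notation.} Let $\cS$ be the set of unit vectors in $\RR^q$ with at most $s$ nonzero entries. The norm $\|x\|_{(s)}=\max_{v\in\cS}v^\top x$ is the Euclidean norm of the $s$ largest entries of $x$ in absolute value. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, $\bar v=v/\|v\|_\Sigma$ and $\dist(u,v)=\min_\pm\|u\pm v\|_2$. The coordinate vectors are $e_j$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The Hermite polynomials $H_k$ are orthonormal under $\mathcal N(0,1)$.

\section{Statistical Task and Problem Setup}\label{sec:setup}

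We observe $n$ independent copies of $(Y,X,Z)$, with $p\ge2$, and wish to estimate $\gamma$ up to sign. Fix constants $M\ge2$ and $\kappa>0$, and an integer $K\ge1$.

\begin{assumption}[Model]\label{as:model}
$Z\mid X\sim\mathcal N(AX,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. For some $\gamma\in\cS$, $Y$ is independent of $Z$ given $(X,\gamma^\top Z)$.
\end{assumption}

\begin{assumption}[Nuisance Modality]\label{as:design}
$\Gamma=\E[XX^\top]\succeq I/M$, and $\|b^\top X\|_{\psi_2}\le M\|b\|_2$ for all $b\in\RR^p$.
\end{assumption}

These assumptions allow \eqref{eq:model} with any measurable $f$ and any independent noise. The vector $X$ may contain an intercept and discrete variables. Taking $s=q$ removes the sparsity of $\gamma$.

Let $R=Z-AX$. For $v\ne0$, put $U_v=\bar v^\top R$, $U=U_\gamma$ and $\varrho_v=\E[U_vU]=\bar v^\top\Sigma\bar\gamma$. We measure the signal with threshold probes:
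\[
c_k(y)=\E[\one\{Y\le y\}H_k(U)],\qquad \kappa_K=\max_{1\le k\le K}\sup_y|c_k(y)|.
\]

\begin{assumption}[Signal]\label{as:signal}
$\kappa_K\ge\kappa$.
\end{assumption}

Section~\ref{sec:ident} shows that a nonzero Stein moment of order $k$, for any probe, implies $\kappa_k>0$. It remains to measure the complexity of $A$. Let $r_j$ be the number of nonzero entries in row $j$, and define
\begin{equation}\label{eq:D}
D=1\vee\max_{|J|\le s}\Big(\sum_{j\in J}r_j^2\Big)^{1/2}.
\end{equation}
For $s_A\ge1$, we have $D\le s_A$ if $A$ has at most $s_A$ nonzero entries, and $D\le\sqrt s\,s_A$ if each row does.

\section{Methodology: The Balanced Stein-Encoder}\label{sec:method}

We first give the population identity behind the encoder. We then specify how its parts are estimated and assemble the algorithm.

\subsection{Balanced Stein-Encoder: Definition and Interpretation}

\begin{proposition}[Corrected Stein Identity]\label{prop:identity}
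Let Assumption~\ref{as:model} hold and let $T=T(Y)$ be square integrable. Let $S=w^\top Z-b^\top X$ for arbitrary $w,b$, and let $\varphi$ be continuously differentiable with $\varphi'$ of polynomial growth. Then
\begin{equation}\label{eq:identity}
\Omega\,\E[T\varphi(S)R\mid X]-\E[T\varphi'(S)\mid X]\,w=\alpha(X)\,\bar\gamma,
\end{equation}
where $\alpha(X)=\E[T\{U\varphi(S)-(\bar\gamma^\top\Sigma w)\varphi'(S)\}\mid X]$. Moreover, for $k\ge1$,
\begin{equation}\label{eq:hermite}
\begin{aligned}
\E[TH_k(U_v)]&=\varrho_v^k\,\E[TH_k(U)],\\
\E[T\{UH_k'(U_v)-\varrho_vH_k''(U_v)\}]&=k\varrho_v^{k-1}\,\E[TH_k(U)].
\end{aligned}
\end{equation}
\end{proposition}

The population encoder is the direction of the mean of the left side of \eqref{eq:identity}. Errors in the pilot score $S$ change the length of this vector, but it stays on the line through $\gamma$. By \eqref{eq:hermite}, the choice $\varphi=H_k'$ keeps the length away from zero if $S$ is close to some $U_v$ having constant correlation with $U$. Constant accuracy in the pilot is therefore enough.

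Generating a new response from a pilot is an idea used by \citet{neykov2016}, and the Hermite calculation is the one behind the methods of \citet{damian2024} and \citet{chen2026}. What matters here is that \eqref{eq:identity} holds for every $b$.

\subsection{Balanced Stein-Encoder: Choice of Probes and Nuisance Adjustment}

Take five disjoint blocks of $N=\lfloor n/10\rfloor$ observations; the remaining data are reserved for Section~\ref{sec:algo}. Bold letters denote arrays from the block in use, with one row per observation. Write $\langle x,z\rangle_N=x^\top z/N$, $\|x\|_N^2=\langle x,x\rangle_N$ and $\lambda=\sqrt{\log(p\vee n)/N}$. The \emph{low-dimensional regime} is $p\le c_*n$, and the \emph{high-dimensional regime} is $p>c_*n$. Neither restricts $q$. The tuning constants $c_*,\mu,C_1,C_2,L$ depend only on $(M,K,\kappa)$ and are fixed in the proofs.

\textbf{Probes.} Fix a smooth $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $L\ge1$, put $\phi_k(u)=H_k(u)\chi(u/L)$ and $B_L=\max_{1\le k\le K,\,0\le j\le2}\|\phi_k^{(j)}\|_\infty$.

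\textbf{Pilot scores.} Let $v\in\cS$. In the low-dimensional regime, $\wh b_v$ is the least squares coefficient of $\bZ v$ on $\bX$ in block 2. In the high-dimensional regime, define
\[
\operatorname{Lasso}(\mathbf y)\in\argmin_b\ \|\mathbf y-\bX b\|_N^2+C_1\lambda\|b\|_1 .
\]
Row $j$ of $\wh A$ is $\operatorname{Lasso}(\bZ e_j)$ on block 1. On later blocks put $\wh\bR=\bZ-\bX\wh A^\top$, and compute $\wh b_v=\wh A^\top v+\operatorname{Lasso}(\wh\bR v)$ on block 2. In both regimes, use block 2 to set
\begin{equation}\label{eq:pilot}
\wh\sigma_v=\|\bZ v-\bX\wh b_v\|_N,\qquad S_v=(v^\top Z-\wh b_v^\top X)/\wh\sigma_v .
\end{equation}

\textbf{Stein vector.} Given a generated response $W$ with $|W|\le1$, we need to estimate the first term of \eqref{eq:identity}. In the high-dimensional regime, let $\wh\xi$ be the average of $WX$ over block 4. On block 5, compute
\begin{equation}\label{eq:balance}
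\wh\bu\in\argmin_{\bu\in[-1,1]^N}\|\bX^\top\bu/N-\wh\xi\|_\infty,\qquad \wh\nu=\wh\bR^\top(\bW-\wh\bu)/N .
\end{equation}
Then let $(\wh\beta,\wh b)$ solve the convex program
\begin{equation}\label{eq:high}
\begin{gathered}
\min_{\beta',b}\ \frac{\mu\|\beta'\|_1}{\sqrt s}+F(\beta',b)\quad\text{subject to}\quad\|\bX^\top(\wh\bR\beta'+\bX b)/N\|_\infty\le C_2\lambda,\\
F(\beta',b)=\|\wh\nu-\wh\bR^\top(\wh\bR\beta'+\bX b)/N\|_{(s)}+\lambda\|b\|_1,
\end{gathered}
\end{equation}
and set $\pi_i=1/N$. In the low-dimensional regime, let $\bQ$ project onto the orthogonal complement of the columns of $\bX$ in block 5. Set $\pi_i=\bQ_{ii}/\tr\bQ$ and
\begin{equation}\label{eq:low}
\wh\beta\in\argmin_{\beta'}\ \frac{\mu\|\beta'\|_1}{\sqrt s}+F(\beta'),\qquad F(\beta')=\frac{\|\bZ^\top\bQ(\bW-\bZ\beta')\|_{(s)}}{\tr\bQ}.
\end{equation}

The weights in \eqref{eq:balance} follow the approximate balancing of \citet{zubizarreta2015} and \citet{athey2018}. They only have to reproduce the inner products of $\E[W\mid X]$ with the coordinates of $X$. Program \eqref{eq:high} is related to the Dantzig selector \citep{candes2007}. Its extra variable $b$ absorbs the error $(\wh A-A)^\top\beta$ along the target vector $\beta$. For row-sparse $A$, a direct bound on the bias of $\wh\bR^\top\wh\bR/N$ would give $s\,s_A\log p/n$, which loses a factor $\sqrt s$.

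\subsection{Balanced Stein-Encoder: Estimation and Use}\label{sec:algo}

\begin{algorithm}[H]
\caption{Balanced Stein-Encoder}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Five blocks of data, sparsity $s$, maximal order $K$, and a finite list $\cV\subset\cS$.
\State \textbf{Step 1: Pilot Scores.} Compute $S_v$ in \eqref{eq:pilot} for each $v\in\cV$.
\State \textbf{Step 2: Selection.} On block 3, choose $v\in\cV$, $1\le k\le K$ and $y\in\RR$ to maximize $|N^{-1}\sum_i\one\{Y_i\le y\}\phi_k(S_{v,i})|$.
\State \textbf{Step 3: Recovery.} Put $W=\one\{Y\le y\}\phi_k'(S_v)/B_L$ and $W'=\one\{Y\le y\}\phi_k''(S_v)/B_L$.
\State \quad Compute $\wh\beta$ from \eqref{eq:high} or \eqref{eq:low}, and set $\wh\theta=B_L\{\wh\beta-(\sum_i\pi_iW_i')\,v/\wh\sigma_v\}$ on block 5.
\State \quad Keep the $s$ largest entries of $\wh\theta$ in absolute value and normalize to get $\wh\gamma$.
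\State \Return $\wh\gamma$.
\end{algorithmic}
\end{algorithm}

Ties in each optimization are broken by a fixed measurable rule that uses only the inputs of that optimization. If a step is undefined, the output is $e_1$. The algorithm does not need to know $D$, and it uses the responses only through their ranks. A downstream learner receives $(X,\wh\gamma^\top Z)$.

By default, $\cV$ is a $1/(2M)$-net of $\cS$ with at most $\binom qs(1+4M)^s$ elements. We also consider a \emph{short list}, built from five further blocks of size $N$. On these blocks, run Steps 1 and 3 for every $v=e_j$, every $k\le K$, and every $y$ among the responses of the third block. Use the cutoff $L'=C'\log(2s^{K-1})$ with a large constant $C'$. The resulting $qKN$ vectors form the list. With this list, the whole procedure solves $O(qn)$ convex programs of polynomial size.

\section{Theoretical Properties}\label{sec:theory}

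We treat identification first, then upper bounds, lower bounds and downstream prediction. In the upper bounds, constants depend only on $(M,K,\kappa)$.

\subsection{Threshold Probes and Identification}\label{sec:ident}

Contracting the order-$k$ Stein moment tensor of a probe $T$ with $(\Sigma\bar v)^{\otimes k}$ gives $\sqrt{k!}\,\E[T(Y)H_k(U_v)]$, up to a sign convention. By \eqref{eq:hermite}, the tensor is nonzero exactly when $\E[T(Y)H_k(U)]\ne0$.

\begin{theorem}[Identification]\label{thm:ident}
Let Assumption~\ref{as:model} hold.
\begin{enumerate}
\item[(a)] $\kappa_K>0$ for some $K$ if and only if $Y$ and $R$ are dependent. For such $K$, the only unit vectors maximizing $\max_{1\le k\le K}\sup_y|\E[\one\{Y\le y\}H_k(U_v)]|$ are $v=\pm\gamma$.
\item[(b)] If $\E T(Y)^2=1$ and $\tau=|\E[T(Y)H_k(U)]|>0$ for some $k\ge1$, then $\kappa_k>0$. If $T$ is also continuous and monotone on each of $(-\infty,0]$ and $[0,\infty)$, then $\kappa_k\ge\tau^3/(32\cdot3^k)$.
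\end{enumerate}
\end{theorem}

After scaling, part (b) covers all four probes of \citet{zhang2026}. Their identification condition therefore implies Assumption~\ref{as:signal} with $K=2$. Ours covers more links. For example, when $Y=U^2e^{-U^2}$, the Stein moments of every probe vanish at orders one to three, and the first informative order is four \citep{damian2024}.

\subsection{Consistency of the Balanced Stein-Encoder}

Let $\wh\gamma$ be the output of Algorithm~\ref{alg:main} with the default list. Even when $p$ is proportional to $n$, the nuisance modality need not affect the rate.

\begin{theorem}[Low-Dimensional Nuisance]\label{thm:low}
Under Assumptions~\ref{as:model}--\ref{as:signal}, if $p\le c_*n$, then for every $A$,
\[
\{\E\dist^2(\wh\gamma,\gamma)\}^{1/2}\le C\sqrt{\frac{s\log(eq/s)}{n}} .
\]
\end{theorem}

Our main result has no restriction on the dimensions.

\begin{theorem}[High-Dimensional Nuisance]\label{thm:high}
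Under Assumptions~\ref{as:model}--\ref{as:signal}, with $D$ as in \eqref{eq:D},
\begin{equation}\label{eq:new}
\{\E\dist^2(\wh\gamma,\gamma)\}^{1/2}\le C\left(\sqrt{\frac{s\log(eq/s)}{n}}+\frac{D\log p}{n}\right).
\end{equation}
\end{theorem}

Thus the rate for known $A$ and $\Sigma$ is attained whenever $D\log p\lesssim\sqrt{ns\log(eq/s)}$. The search over a net can be avoided at no cost for first-order signals, and with a larger sample for higher orders.

\begin{proposition}[Computation]\label{prop:poly}
Let $\Lambda=p$ in the low-dimensional regime and $\Lambda=D\log p$ otherwise. Theorems~\ref{thm:low} and~\ref{thm:high} hold with the short list if $K=1$, or if
\begin{equation}\label{eq:poly}
n\ge C''s^{K-1}\{s\log(eq/s)+\Lambda\}(\log n)^{2K+1}
\end{equation}
for a sufficiently large constant $C''$.
\end{proposition}

A condition like \eqref{eq:poly} is to be expected. Even without $X$, \citet{chen2026} give a statistical query lower bound of order $s^K$, up to logarithms, when the first informative order is $K$ and $s=o(\sqrt q)$.

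\subsection{Optimality of the Rates}\label{sec:lower}

For integers $r,\ell\ge1$, let $\mathcal P(r,\ell)$ be the class of laws satisfying Assumptions~\ref{as:model}--\ref{as:signal} in which $A$ has at most $\ell$ nonzero rows, each with at most $r$ nonzero entries. On this class $D\le D_*:=r\sqrt{\ell\wedge s}$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $2\le s\le q$, $\kappa\le1/4$ and $\epsilon\in(0,1/4)$. There is $c=c(\epsilon)>0$ such that every estimator $\widetilde\gamma$ satisfies
\[
\sup_{\mathcal P(r,\ell)}\PP\left[\dist(\widetilde\gamma,\gamma)\ge c\min\Big\{1,\sqrt{\frac{s\log(eq/s)}{n}}+\rho\Big\}\right]\ge\frac14
\]
for each of the following values of $\rho$:
\begin{enumerate}
\item[(a)] $\rho=0$, with no further condition;
\item[(b)] $\rho=D_*\log p/n$, if $D_*\le p^{1/2-2\epsilon}$ and $D_*\min\{\sqrt{\ell\wedge s},\,p^\epsilon\}\log p\le n$;
\item[(c)] $\rho=D_*\sqrt{\log p}/n$, if $D_*\le p^{1/2-2\epsilon}$ and $D_*\log p\le n$.
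\end{enumerate}
The bound holds already for \eqref{eq:model} with linear $f$, Gaussian noise and $X\sim\mathcal N(0,I)$.
\end{theorem}

Part (a) is classical and shows that Theorem~\ref{thm:low} is sharp. Part (b) with $\ell=1$ shows that the minimax rate over matrices with $s_A$ nonzero entries is
\[
\min\Big\{1,\sqrt{\frac{s\log(eq/s)}{n}}+\frac{s_A\log p}{n}\Big\}\qquad\text{for }1\le s_A\le\min\Big\{p^{1/2-2\epsilon},\frac n{\log p}\Big\}.
\]
With $\ell=q$, it shows that the term $\sqrt s\,s_A\log p/n$ is sharp for row sparsity. Given $D_*\le p^{1/2-2\epsilon}$, this holds whenever $s\,s_A\log p\le n$, and also whenever that term is at most $p^{-\epsilon}$.

The second case limits the range of \eqref{eq:old}. Suppose that $s_A$ counts entries per row, as it does in the simulations of \citet{zhang2026}. Take $s=q=\lfloor n^{1/4}\rfloor$, $s_A=\lfloor n^{4/5}\rfloor$, $p=n^2$ and $\epsilon=1/100$. The minimax rate is then $n^{-3/40}\log n$, whereas \eqref{eq:old} is of order $n^{-1/10}\sqrt{\log n}$ even with $s_\Omega=q^2$. Under this reading, \eqref{eq:old} needs a restriction that excludes such cases; their supplementary assumptions may contain one.

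The proof hides weak confounders among the coordinates of $X$, as is done for scalar targets by \citet{ren2015}, \citet{caiguo2017} and \citet{bfz2022}. Giving each of $s$ rows its own $r$ confounders works only while $sr\log p\lesssim n$, since these confounders use up the variance of $Y$. We pass this barrier by letting random groups of rows share confounders.

\subsection{Consequences for Downstream Prediction}

\begin{corollary}[Loss from Encoding]\label{cor:down}
Let Assumptions~\ref{as:model}--\ref{as:signal} hold, and let $\E[Y\mid X,Z]=f(X,\gamma^\top Z)$ with $f$ $1$-Lipschitz in its second argument. For a new observation $(X,Z)$,
\[
\E\inf_g\E\big[\{g(X,\wh\gamma^\top Z)-f(X,\gamma^\top Z)\}^2\,\big|\,\wh\gamma\big]\le C\left(\frac{s\log(eq/s)}{n}+\frac{D^2\log^2p}{n^2}\right),
\]
where $g$ ranges over measurable functions. The last term can be dropped if $p\le c_*n$.
\end{corollary}

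This bounds the predictive accuracy lost by replacing $Z$ with the score. The error of training a particular network on $(X,\wh\gamma^\top Z)$ is additional.

\section{Significance Statement}\label{sec:significance}

A supervised score can be estimated much more accurately than the nuisance parameters used to define it. The precision matrix needs no sparsity, the outcome regression needs no model, and the regression of one modality on the other enters only at second order.

Some gaps remain. Our nuisance lower bounds require $D_*\le p^{1/2-2\epsilon}$. Where only part (c) of Theorem~\ref{thm:lower} applies, they leave a factor $\sqrt{\log p}$. For $K\ge2$, we prove polynomial-time attainability only under \eqref{eq:poly}. The estimator takes $s$ and $(M,K,\kappa)$ as inputs, its constants are not optimized, and we have not evaluated it numerically.

\appendix
\section*{Supplementary Materials}

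\section{Proofs of the Population Results}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Write $R=\Sigma\bar\gamma\,U+R^\perp$. The vector $R^\perp$ is centered Gaussian with covariance $\Sigma-\Sigma\bar\gamma\bar\gamma^\top\Sigma$, and it is independent of $(X,U)$. The pairs $(X,U)$ and $(X,\gamma^\top Z)$ determine each other. Hence Assumption~\ref{as:model} makes $R^\perp$ independent of $(X,U,Y)$.

Given $(X,U,Y)$, the score $S$ is a constant plus $w^\top R^\perp$. Gaussian integration by parts \citep{stein1981} gives
\[
\E[T\varphi(S)R^\perp\mid X]=\E[T\varphi'(S)\mid X]\,(\Sigma w-\Sigma\bar\gamma\,\bar\gamma^\top\Sigma w).
\]
Add $\Sigma\bar\gamma\,\E[T\varphi(S)U\mid X]$ and multiply by $\Omega$ to get \eqref{eq:identity}.

Next, $U_v=\varrho_vU+\bar v^\top R^\perp$, so Mehler's formula gives $\E[H_j(U_v)\mid X,U,Y]=\varrho_v^jH_j(U)$. This proves the first line of \eqref{eq:hermite}. The second follows from it together with $H_k'=\sqrt kH_{k-1}$ and $uH_k'(u)-H_k''(u)=kH_k(u)$.
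\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
(a) If $c_k(y)=0$ for all $k\ge1$ and all $y$, completeness of the Hermite basis shows that $\PP(Y\le y\mid U)$ is constant. So $Y$ is independent of $U$. Since $R^\perp$ is independent of $(U,Y)$, $Y$ is independent of $R$. The converse is immediate. By \eqref{eq:hermite}, the criterion is at most $|\varrho_v|\kappa_K$, and it equals $\kappa_K$ at $\pm\gamma$. These are the only unit vectors with $|\varrho_v|=1$.

(b) If $c_k(\cdot)\equiv0$, then $\E[H_k(U)\mid Y]=0$, which contradicts $\tau>0$. For the quantitative claim, let $T_a$ be $T$ clipped to $[-a,a]$, where $a=4\cdot3^k/\tau^2$. H\"older's inequality and the hypercontractive bound $\|H_k(U)\|_{L^4}\le3^{k/2}$ give
\[
|\E[(T-T_a)(Y)H_k(U)]|\le3^{k/2}\,\PP(|T(Y)|>a)^{1/4}\le\tau/2 .
\]
The function $T_a$ has total variation at most $4a$, and $T_a(Y)=T_a(\infty)-\int\one\{Y\le y\}\,dT_a(y)$. Therefore $\tau/2\le4a\kappa_k$.
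\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Conventions and Tools}

Since the loss is bounded, we may assume that $n$ is large. Fix $t\in[1,\log n]$, and call an event \emph{likely} if its probability is at least $1-Ce^{-t}$. Put $\eta^2=ts\log(eq/s)/N$ and
\[
(\psi,\omega)=\begin{cases}(\eta+D\lambda^2,\ \eta^2+D\lambda^2)&\text{in the high-dimensional regime},\\(\eta,\ \eta^2+p/N)&\text{in the low-dimensional regime}.\end{cases}
\]
The four lemmas below assume $\omega\le c_1$ for a small constant $c_1$. Then $\psi\le2\sqrt\omega$. In the high-dimensional regime we also have $\omega\le\psi$ and $\lambda\le1$. The constants in these lemmas depend only on $(M,K)$. In particular, they do not depend on $t$ or $L$.

Let $\|h\|_*=\|h\|_2+\|h\|_1/\sqrt s$. Let $\cS_0\subset\cS$ be a union of $1/2$-nets, one for the unit sphere on each set of $s$ coordinates, with $|\cS_0|\le(5eq/s)^s$. Every seminorm $\Phi$ on $\RR^q$ satisfies
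\begin{equation}\label{eq:net}
\Phi(h)\le\|h\|_*\max_{v\in\cS}\Phi(v),\qquad\max_{v\in\cS}\Phi(v)\le2\max_{v\in\cS_0}\Phi(v).
\end{equation}
For the first inequality, sort the entries of $h$ by size and cut them into groups of $s$. The Euclidean norms of the groups sum to at most $\|h\|_*$. The second follows by approximating a maximizer on its own support.

Besides the Hoeffding, bounded differences and Gaussian concentration inequalities, we use two published results.

\emph{Matrix deviation} \citep{liaw2017}. Let $\bG$ have $N$ independent isotropic rows of sub-Gaussian norm at most $M'$. Let $\mathcal T$ be a bounded set and $g$ a standard Gaussian vector. With probability at least $1-2e^{-t}$,
\[
\sup_{x\in\mathcal T}\big|\|\bG x\|_2-\sqrt N\|x\|_2\big|\le CM'^2\Big(\E\sup_{x\in\mathcal T}|g^\top x|+\sqrt t\sup_{x\in\mathcal T}\|x\|_2\Big).
\]

\emph{Hanson--Wright} \citep{rudelson2013}. Let $z\in\RR^N$ have independent centered entries of sub-Gaussian norm at most $M'$, and let $\bQ$ be an orthogonal projection. With probability at least $1-2e^{-x}$, $|z^\top\bQ z-\E z^\top\bQ z|\le CM'^2(\sqrt{Nx}+x)$.

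\begin{lemma}\label{lem:events}
On any block, it is likely that for all $h\in\RR^q$,
\begin{equation}\label{eq:E1}
\big|\|\bR h\|_N-\|h\|_\Sigma\big|\le C\eta\|h\|_* .
\end{equation}
In the high-dimensional regime, it is also likely that for all $h$, all $b\in\RR^p$ and all $j\le q$,
\begin{align}
\big|\|\bX b\|_N-\|b\|_\Gamma\big|&\le C\lambda\|b\|_1,\label{eq:E2}\\
|\langle\bR h,\bX b\rangle_N|&\le C\|h\|_*(\lambda\|b\|_1+\eta\|\bX b\|_N),\label{eq:E3}\\
|\langle\bR e_j,\bX b\rangle_N|&\le C(\lambda\|b\|_1+s^{-1/4}\eta\|\bX b\|_N).\label{eq:E4}
\end{align}
\end{lemma}

\begin{proof}
Apply the matrix deviation inequality to $\bR\Sigma^{-1/2}$ and $\mathcal T=\Sigma^{1/2}\{h:\|h\|_*\le1\}$. By \eqref{eq:net}, the Gaussian supremum has mean at most $C\sqrt{s\log(eq/s)}$. This gives \eqref{eq:E1}. The choice of $\bX\Gamma^{-1/2}$ and $\mathcal T=\Gamma^{1/2}\{b:\|b\|_1\le1\}$ gives \eqref{eq:E2}.

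For the other two bounds we argue as in \citet{bellec2018}. Condition on an $\bX$ satisfying \eqref{eq:E2}, so that its columns have $\|\cdot\|_N$ norm at most $C$. For $g\sim\mathcal N(0,I_N)$ and $x>0$, consider
\[
\sup\{\langle g,\bX b\rangle_N:\ \lambda\|b\|_1+\sqrt{x/N}\,\|\bX b\|_N\le1\}.
\]
Its mean is at most $\E\|\bX^\top g/N\|_\infty/\lambda\le C$, and it is $x^{-1/2}$-Lipschitz in $g$. It therefore exceeds $C+2$ with probability at most $e^{-2x}$. Take $g=\bR\bar v$ for $v\in\cS_0$ and $x=t+\log|\cS_0|$. A union bound and \eqref{eq:net} give \eqref{eq:E3}. For \eqref{eq:E4}, take $v=e_j$ and $x=t+\log q\le3t\sqrt s\log(eq/s)$.
\end{proof}

\subsection{The Nuisance Regressions}

Below, $L^2$ norms refer to a new observation, with the fitted quantities held fixed.

\begin{lemma}\label{lem:nuisance}
It is likely that for all $v\in\cS$,
\begin{equation}\label{eq:score}
\|S_v-U_v\|_{L^2}+\|v/\wh\sigma_v-\bar v\|_2\le C\sqrt\omega .
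\end{equation}
In the high-dimensional regime, it is also likely that $\Delta=\wh A-A$ satisfies, for all $h$ and $x$,
\begin{equation}\label{eq:Delta}
\lambda\|\Delta^\top h\|_1\le C\omega\|h\|_*,\qquad\lambda\|\Delta x\|_{(s)}\le C\omega\|x\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Start with the high-dimensional regime, on the events of Lemma~\ref{lem:events} for blocks 1 and 2. We use the usual Lasso argument \citep{bickel2009}. Suppose $\mathbf y=\bX b^*+\mathbf e$, where
\[
|\langle\mathbf e,\bX b\rangle_N|\le C_0(\lambda\|b\|_1+z\|\bX b\|_N)\quad\text{for all }b.
\]
Here $C_0$ is twice the larger constant in \eqref{eq:E3} and \eqref{eq:E4}, and we fix $C_1=4C_0$. Put $\delta=\operatorname{Lasso}(\mathbf y)-b^*$. For any set $J$, optimality gives
\[
\|\bX\delta\|_N^2\le2\langle\mathbf e,\bX\delta\rangle_N+C_1\lambda\big(2\|\delta_J\|_1+2\|b^*_{J^c}\|_1-\|\delta\|_1\big).
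\]
By \eqref{eq:E2}, $\|\delta_J\|_1\le C\sqrt{|J|}\,(\|\bX\delta\|_N+\lambda\|\delta\|_1)$. If $|J|\lambda^2\le c_1$, the terms involving $\delta$ can be absorbed on the left. We obtain
\begin{equation}\label{eq:lasso}
\|\bX\delta\|_N^2+\lambda\|\delta\|_1\le C\big(z^2+|J|\lambda^2+\lambda\|b^*_{J^c}\|_1\big).
\end{equation}

On block 1, apply this to row $j$ of $A$, with $J$ its support and $z=s^{-1/4}\eta$. This is allowed because $r_j\le D$. We get $\lambda\|\Delta^\top e_j\|_1\le C(r_j\lambda^2+\eta^2/\sqrt s)$. Cauchy--Schwarz now gives $\lambda\|\Delta^\top v\|_1\le C\omega$ for all $v\in\cS$. Both parts of \eqref{eq:Delta} follow, by \eqref{eq:net} and H\"older's inequality respectively.

On block 2, $\wh\bR v=\bR v-\bX\Delta^\top v$. Apply \eqref{eq:lasso} with $b^*=-\Delta^\top v$, $J=\emptyset$ and $z=\eta$. The error is $\delta_v=\wh b_v-A^\top v$, and it satisfies $\|\bX\delta_v\|_N^2+\lambda\|\delta_v\|_1\le C\omega$. With \eqref{eq:E2}, this yields
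\begin{equation}\label{eq:deltav}
\|\bX\delta_v\|_N+\|\delta_v\|_\Gamma\le C\sqrt\omega\qquad\text{for all }v\in\cS .
\end{equation}

In the low-dimensional regime, $\bX\delta_v$ is the projection of $\bR v$ onto the columns of $\bX$. Its Euclidean norm exceeds $\sqrt M(\sqrt p+\sqrt{2x})$ with probability at most $e^{-x}$. A union bound over $\cS_0$ and \eqref{eq:net} bound the first term of \eqref{eq:deltav}. The matrix deviation inequality on the unit sphere makes it likely that $\|b\|_\Gamma\le2\|\bX b\|_N$ for all $b$. So \eqref{eq:deltav} is likely in this regime too.

In both regimes, \eqref{eq:E1} and \eqref{eq:deltav} give $|\wh\sigma_v-\|v\|_\Sigma|\le C\sqrt\omega$. Since $S_v=(v^\top R-\delta_v^\top X)/\wh\sigma_v$, \eqref{eq:score} follows.
\end{proof}

\subsection{Estimating a Sparse Stein Vector}

\begin{lemma}\label{lem:core}
Condition on blocks 1--3, and suppose that the conclusions of Lemma~\ref{lem:nuisance} hold. Let $W$ be a fixed function of $(Y,X,Z)$ with $|W|\le1$. Suppose that $\beta(X)=\Omega\,\E[WR\mid X]$ is supported on a fixed set of at most $2s$ coordinates. Put $\beta=\E\beta(X)$ in the high-dimensional regime, and $\beta=\sum_i\pi_i\beta(X_i)$ over block 5 otherwise. For suitable $C_2$ and $\mu$ depending on $M$, it is likely that $\|\wh\beta-\beta\|_2\le C\psi$.
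\end{lemma}

\begin{proof}
We have $\|\beta(X)\|_\Sigma^2=\E[W\beta(X)^\top R\mid X]\le\|\beta(X)\|_\Sigma$. Hence $\|\beta\|_\Sigma\le1$ and $\|\beta\|_*\le C$. On block 5, let $\bu^0$ have entries $\E[W_i\mid X_i]\in[-1,1]$. Steps 1--3 treat the high-dimensional regime and use Lemma~\ref{lem:events} for block 5.

\emph{Step 1: the balanced moment.} The vectors $\wh\xi$, $\bX^\top\bW/N$ and $\bX^\top\bu^0/N$ are averages of independent terms with sub-Gaussian coordinates and common mean $\E[WX]$. It is likely that each is within $C\lambda$ of that mean in the maximum norm. Since $\bu^0$ is feasible in \eqref{eq:balance}, we then have $\|\bX^\top(\bW-\wh\bu)/N\|_\infty\le C\lambda$. Now
\[
\wh\nu-\Sigma\beta=(\bR^\top\bW/N-\Sigma\beta)-\bR^\top\wh\bu/N-\Delta\bX^\top(\bW-\wh\bu)/N .
\]
Along each $v\in\cS_0$, the first term is an average of independent centered sub-Gaussian variables. The weights $\wh\bu$ are independent of $\bR$, so along $v$ the second term is conditionally centered Gaussian with variance at most $M/N$. By \eqref{eq:net}, it is likely that both have $\|\cdot\|_{(s)}$ norm at most $C\eta$. The third has norm at most $C\omega$ by \eqref{eq:Delta}. Thus $\|\wh\nu-\Sigma\beta\|_{(s)}\le C\psi$.

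\emph{Step 2: a feasible point.} Put $b^*=\Delta^\top\beta$, so that $\wh\bR\beta+\bX b^*=\bR\beta$. Given an $\bX$ satisfying \eqref{eq:E2}, the entries of $\bX^\top\bR\beta/N$ are centered Gaussian with variance at most $C/N$. For $C_2$ large, it is therefore likely that $(\beta,b^*)$ is feasible in \eqref{eq:high}. Applying \eqref{eq:E1} to $v\pm\beta$ for $v\in\cS$ gives $\|\bR^\top\bR\beta/N-\Sigma\beta\|_{(s)}\le C\eta$. By \eqref{eq:Delta}, both $\|\Delta\bX^\top\bR\beta/N\|_{(s)}$ and $\lambda\|b^*\|_1$ are at most $C\omega$. Hence $F(\beta,b^*)\le C_3\psi$ for a constant $C_3\ge1$.

\emph{Step 3: the error.} No constant $C$ in this step depends on $\mu\le1$. Put $h=\wh\beta-\beta$, $x=\|h\|_2$ and $\wh F=F(\wh\beta,\wh b)$. Sparsity of $\beta$ gives $\|\beta\|_1-\|\wh\beta\|_1\le2\sqrt{2s}\,x-\|h\|_1$. By optimality,
\[
\wh F+\mu\|h\|_1/\sqrt s\le C_3\psi+3\mu x .
\]
Suppose, for a contradiction, that $\mu x>C_3\psi$. Then
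\begin{equation}\label{eq:cone}
\wh F\le4\mu x,\qquad\|h\|_*\le5x .
\end{equation}
We take $c_1$ so small that $\psi\le\mu$. Then $\psi(1+x)\le2\mu x$. Define $\delta=\wh b-\Delta^\top\wh\beta$ and
\[
\mathbf g=(\wh\bR\wh\beta+\bX\wh b)-\bR\beta=\bR h+\bX\delta .
\]
Both points are feasible, so $\|\bX^\top\mathbf g/N\|_\infty\le2C_2\lambda$. Using \eqref{eq:Delta} and $\bR=\wh\bR+\bX\Delta^\top$, we get
\[
\lambda\|\delta\|_1\le\wh F+C\omega(1+x)\le C\mu x,\qquad\|\bR^\top\mathbf g/N\|_{(s)}\le\wh F+C_3\psi+C\omega\le C\mu x .
\]
By \eqref{eq:E3}, the cross term $\mathcal I=|\langle\bR h,\bX\delta\rangle_N|$ satisfies $\mathcal I\le Cx(\mu x+\eta\|\bX\delta\|_N)$. Consequently
\[
\|\bX\delta\|_N^2\le|\langle\bX\delta,\mathbf g\rangle_N|+\mathcal I\le C(x+x^2+x\|\bX\delta\|_N),
\]
so $\|\bX\delta\|_N\le C(1+x)$. It follows that $\eta\|\bX\delta\|_N\le C\mu x$, and hence $\mathcal I\le C\mu x^2$. By \eqref{eq:net},
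\[
\|\bR h\|_N^2\le\|h\|_*\|\bR^\top\mathbf g/N\|_{(s)}+\mathcal I\le C\mu x^2 .
\]
On the other hand, \eqref{eq:E1} and \eqref{eq:cone} give $\|\bR h\|_N^2\ge x^2/(4M)$. This is a contradiction when $\mu$ is small in terms of $M$. Thus $x\le C_3\psi/\mu$.

\emph{Step 4: the low-dimensional regime.} We condition on $\bX$ and analyze a quadratic form, as in regression with many covariates \citep{cattaneo2018}. Note that $\bQ\bZ=\bQ\bR$ and $\tr\bQ\ge N/2$. For $v\in\cS_0$,
\[
v^\top\bZ^\top\bQ\bW=(\bR v)^\top\bQ\bu^0+(\bR v)^\top\bQ(\bW-\bu^0).
\]
The first term is centered Gaussian with variance at most $MN$. The second has mean $(\tr\bQ)\,v^\top\Sigma\beta$. It is one quarter of the difference of the quadratic forms of $\bQ$ at $\bR v\pm(\bW-\bu^0)$. Each of these two vectors has independent centered sub-Gaussian entries. By Hanson--Wright and \eqref{eq:net}, it is likely that $\|\bZ^\top\bQ\bW/\tr\bQ-\Sigma\beta\|_{(s)}\le C\eta$.

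The matrix $\wh\Sigma=\bZ^\top\bQ\bZ/\tr\bQ$ is distributed as the second moment matrix of $\tr\bQ$ independent $\mathcal N(0,\Sigma)$ vectors. So \eqref{eq:E1} is likely with $(h^\top\wh\Sigma h)^{1/2}$ in place of $\|\bR h\|_N$. As in Step 2, this gives $F(\beta)\le C_3\eta$. If $\mu x>C_3\eta$, then \eqref{eq:cone} holds with $\wh F=F(\wh\beta)$, and
\[
x^2/(4M)\le h^\top\wh\Sigma h\le\|h\|_*\{F(\wh\beta)+F(\beta)\}\le25\mu x^2 .
\]
This is impossible for $\mu<1/(100M)$.
\end{proof}

\subsection{Recovery and Selection}

Put $\zeta_L=L^K\sqrt\omega+e^{-L}$. For $k\le K$ and $j\le3$ we have $\|\phi_k^{(j)}\|_\infty\le CL^K$. Also, $\phi_k^{(j)}-H_k^{(j)}$ vanishes on $[-L,L]$ and is bounded by $C(1+|u|)^K$. Hence \eqref{eq:score} and the Gaussian tail bound imply
\begin{equation}\label{eq:trunc}
\|\phi_k^{(j)}(S_v)-H_k^{(j)}(U_v)\|_{L^2}\le C\zeta_L,\qquad j=0,1,2,\quad v\in\cS .
\end{equation}

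\begin{lemma}\label{lem:recover}
Condition as in Lemma~\ref{lem:core}, and run Step 3 of Algorithm~\ref{alg:main} with fixed $v\in\cS$, $k\le K$, $y$ and $L\ge1$. It is likely that some scalar $\alpha$ satisfies
\[
|\alpha-k\varrho_v^{k-1}c_k(y)|\le C\zeta_L,\qquad|\alpha|\dist(\wh\gamma,\gamma)\le CL^K\psi .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:identity} with $T=\one\{Y\le y\}$, $\varphi=\phi_k'$, $S=S_v$ and $w=v/\wh\sigma_v$. It gives
\[
\beta(X)=\alpha(X)\bar\gamma/B_L+\E[W'\mid X]\,w .
\]
Thus Lemma~\ref{lem:core} applies. Moreover, $\|w\|_2\le C$ and $|\alpha(X)|\le CL^K$. Take $\alpha=\E\alpha(X)$ in the high-dimensional regime, and $\alpha=\sum_i\pi_i\alpha(X_i)$ otherwise.

Since $\sum_i\pi_i^2\le2/N$, Hoeffding's inequality makes it likely that $\sum_i\pi_iW_i'$ is within $C\eta$ of its mean. In the low-dimensional regime we apply this conditionally on $\bX$. Together with Lemma~\ref{lem:core}, this gives $\|\wh\theta-\alpha\bar\gamma\|_2\le CL^K\psi$. Keeping the $s$ largest entries at most doubles the error, because $\bar\gamma$ is $s$-sparse. If $\alpha\ne0$, normalizing multiplies it by at most $2/\|\alpha\bar\gamma\|_2\le2\sqrt M/|\alpha|$. This proves the second claim.

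By \eqref{eq:hermite}, \eqref{eq:score} and \eqref{eq:trunc}, $|\E\alpha(X)-k\varrho_v^{k-1}c_k(y)|\le C\zeta_L$. In the low-dimensional regime,
\[
\sum_i|\pi_i-1/N|\le\sum_i(\pi_i-\bQ_{ii}/N)+\sum_i(1-\bQ_{ii})/N\le2p/N .
\]
Hoeffding's inequality then makes it likely that $|\alpha-\E\alpha(X)|\le CL^K(p/N+\eta)\le C\zeta_L$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:low} and~\ref{thm:high}]
Assume first that $\omega\le c_1$. We use two properties of the list: it contains some $v_0$ with $\dist(v_0,\gamma)\le1/(2M)$, and $\log|\cV|\le C\{s\log(eq/s)+\log n\}$. The first gives $\min_\pm\|v_0\pm\gamma\|_\Sigma\le\|\gamma\|_\Sigma/2$, and hence $|\varrho_{v_0}|\ge1/2$.

Condition on blocks 1 and 2, with the conclusions of Lemma~\ref{lem:nuisance} in force. Fix $(v,k)$, and consider the largest deviation, over $y$, of the average in Step 2 from its mean. After symmetrization and sorting by $Y_i$, this is controlled by a maximum of Rademacher partial sums. Doob's inequality bounds its expectation by $4B_L/\sqrt N$. By bounded differences and a union bound, it is likely that all these deviations are at most
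\[
CL^K\sqrt{\{t+\log(K|\cV|)\}/N}\le CL^K\omega^{1/4}.
\]
By \eqref{eq:hermite} and \eqref{eq:trunc}, every average in Step 2 is then within $C(L^K\omega^{1/4}+e^{-L})$ of $\varrho_v^kc_k(y)$.

Choose $L$ large, and then $c_1$ small, so that this bound and the bound $C\zeta_L$ of Lemma~\ref{lem:recover} are both at most $2^{-K-2}\kappa$. Since $\max_k\sup_y|\varrho_{v_0}^kc_k(y)|\ge2^{-K}\kappa$, the selected triple satisfies
\[
|k\varrho_v^{k-1}c_k(y)|\ge|\varrho_v^kc_k(y)|\ge2^{-K-1}\kappa .
\]
This triple is independent of blocks 4 and 5. Lemma~\ref{lem:recover} therefore applies, with $|\alpha|\ge2^{-K-2}\kappa$, and gives
\begin{equation}\label{eq:tail}
\PP\{\dist(\wh\gamma,\gamma)>C\psi\}\le Ce^{-t}.
\end{equation}

Now choose $c_*$ so that $p\le c_*n$ implies $p/N\le c_1/2$. If $\omega>c_1$, then $\psi$ is bounded below by a constant in either regime, and \eqref{eq:tail} is trivial for large $C$. So \eqref{eq:tail} holds for all $t\in[1,\log n]$. The estimator does not depend on $t$, and $\psi\le\sqrt t\,\psi_1$, where $\psi_1$ is the value of $\psi$ at $t=1$. Integrating over $t$ gives
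\[
\E\dist^2(\wh\gamma,\gamma)\le C\psi_1^2+C/n\le C\psi_1^2 .
\]
For $p\le c_*n$, this is Theorem~\ref{thm:low}, which implies \eqref{eq:new}. For $p>c_*n$ we have $\log(p\vee n)\le C\log p$, and \eqref{eq:new} follows again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
The short list is independent of the five main blocks and satisfies the size bound used above. It suffices to show that, when $\omega\le c_1$, it is likely to contain a vector $v_0$ with $\dist(v_0,\gamma)\le1/(2M)$.

Since $1=\bar\gamma^\top\Sigma\bar\gamma\le\sqrt{sM}\,\|\Sigma\bar\gamma\|_\infty$, some $j$ has $|\varrho_{e_j}|\ge1/(M\sqrt s)$. Choose $k\le K$ and $y^*$ with $|c_k(y^*)|\ge3\kappa/4$. By Cauchy--Schwarz, $\PP(Y\le y^*)\ge9\kappa^2/16$, and
\[
|c_k(y^*)-c_k(y)|\le\PP(y<Y\le y^*)^{1/2}\qquad\text{for }y\le y^* .
\]
The set of $y\le y^*$ with $\PP(y<Y\le y^*)\le\kappa^2/16$ has probability at least $\kappa^2/16$ under the law of $Y$. Hence, except with probability $e^{-N\kappa^2/16}\le C/n$, the third auxiliary block contains a response $y$ with $|c_k(y)|\ge\kappa/2$.

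Apply Lemma~\ref{lem:recover}, with cutoff $L'$, to this one triple $(e_j,k,y)$. We can make $s^{(K-1)/2}\zeta_{L'}$ smaller than any given constant. For the term $e^{-L'}$, take $C'$ large. For the term $L'^K\sqrt\omega$, take $c_1$ small if $K=1$, and otherwise use \eqref{eq:poly} and $t\le\log n$. Then $|\alpha|\ge(\kappa/4)(M\sqrt s)^{1-K}$. Since $L'^K\psi\le2\zeta_{L'}$, the output for this triple has error at most $Cs^{(K-1)/2}\zeta_{L'}\le1/(2M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:down}]
Choose the sign of $\wh\gamma$ so that $\|\wh\gamma-\gamma\|_2=\dist(\wh\gamma,\gamma)$, and take $g(x,u)=f(x,u+(\gamma-\wh\gamma)^\top Ax)$. Then $g(X,\wh\gamma^\top Z)=f(X,\gamma^\top Z+(\wh\gamma-\gamma)^\top R)$. The conditional mean squared error is at most $M\dist^2(\wh\gamma,\gamma)$, and Theorems~\ref{thm:low} and~\ref{thm:high} apply.
\end{proof}

\section{Proof of the Lower Bound}

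It suffices to prove the bound for the two terms separately.

\emph{Step 1: part (a).} Take $X\sim\mathcal N(0,I)$, $A=0$, $\Sigma=I$ and $Y=\gamma^\top Z+\varepsilon$ with standard Gaussian noise. Then $|c_1(0)|=1/(2\sqrt\pi)>1/4$, so these laws belong to the class.

There are $(s-1)$-sparse unit vectors $u_1,\dots,u_J\in\RR^{q-1}$ at pairwise distance at least $1/2$, with $J\ge2$ and $\log J\ge cs\log(eq/s)$. For $q\le4$, take $\pm e_1$. Otherwise put $k=(s-1)\wedge\lfloor(q-1)/4\rfloor$. Lemma 4.10 of \citet{massart2007} gives a set of binary vectors of weight $k$, with Hamming distances above $k/2$ and log-cardinality at least $0.233\,k\log\{(q-1)/k\}$. Normalize these vectors.

Put $\gamma_0=e_q$ and $\gamma_j=(\delta u_j,\sqrt{1-\delta^2})$, where $\delta^2=\min\{1/4,\log J/(100n)\}$. These directions are $\delta/2$-separated in $\dist$. The Kullback--Leibler divergence of the $j$th sample law from the $0$th is $n\|\gamma_j-\gamma_0\|_2^2/2\le n\delta^2\le0.01\log J$. By Theorem 2.5 of \citet{tsybakov2009}, every estimator has error at least $\delta/4$, under one of these laws, with probability at least
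\[
\frac{\sqrt J}{1+\sqrt J}\Big(1-0.02-\sqrt{0.02/\log J}\Big)>\frac14 .
\]

\emph{Step 2: parameters for (b) and (c).} We may assume that $p$ exceeds a constant depending on $\epsilon$. Otherwise $\rho\le C/n$, and part (a) suffices. Let $\ell_0=\ell\wedge(s-1)$. Take
\[
m=\max\{1,\lfloor\sqrt{\ell_0}\,p^{-\epsilon}\rfloor\}\ \text{ for (b)},\qquad m=\lfloor\sqrt{\ell_0}\rfloor\ \text{ for (c)},
\]
and put $g=\lfloor\ell_0/m\rfloor$ and $d=rg$. We have $d\le2D_*\min\{\sqrt{\ell_0},p^\epsilon\}$ in case (b), and $d\le2D_*$ in case (c). In both cases,
\begin{equation}\label{eq:pars}
m\le g,\qquad r\sqrt{mg}\ge D_*/2,\qquad d\log p\le2n,\qquad d\le2p^{1/2-\epsilon}.
\end{equation}
Let $\tau=\log p$ if $m=1$, and $\tau=\log(eg/m)$ if $m\ge2$. Then $1\le\tau\le\log p$. In case (b) we also have $\tau\ge2\epsilon\log p$, because $m\ge2$ implies $g/m\ge p^{2\epsilon}/2$. Set
\[
c_0=\epsilon/4,\qquad a=\sqrt{c_0\tau/n},\qquad b=\sqrt{c_0\log p/n}.
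\]
By \eqref{eq:pars}, $rma^2+db^2\le2db^2\le1/4$.

\emph{Step 3: two mixtures.} Arrange the first $mg$ coordinates of $Z$ in $m$ layers of size $g$. In each of $r$ rounds, permute every layer uniformly at random, with all permutations independent. In each round, form $g$ groups, the $i$th consisting of the $i$th element of every layer. This gives $d$ groups $G_1,\dots,G_d$ of size $m$, and each of the $mg$ coordinates lies in exactly $r$ of them.

Take $d$ disjoint sets of $\lfloor p/d\rfloor$ coordinates of $X$. Independently of the groups and of each other, draw a location $I_j$ uniformly from the $j$th set. Let $B\in\RR^{(q+1)\times p}$ have column $B_j=(a\one_{G_j},b)$ at location $I_j$, and zeros elsewhere. Let $A$ consist of its first $q$ rows and let $w^\top$ be its last row. For $\sigma=\pm1$, let $B_\sigma$ be $B$ with the last row multiplied by $\sigma$. The nonzero rows of $A$ sum to $ra$ and its nonzero columns sum to $ma$. Hence $\|B_\sigma\|_{\rm op}^2\le rma^2+db^2\le1/4$.

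Let $(X,Z,V)$ be centered Gaussian with
\[
\operatorname{Cov}(X)=I_p,\qquad\operatorname{Cov}\{(Z,V)\}=I_{q+1},\qquad\operatorname{Cov}\{(Z,V),X\}=B_\sigma,
\]
and put $Y=Z_q+V$. Then $Z\mid X\sim\mathcal N(AX,\Sigma)$, where $\Sigma=I-AA^\top$ has eigenvalues in $[3/4,1]$. Let $\one$ indicate the first $mg$ coordinates. We have $Aw=rab\one$, $\Sigma\one=(1-rma^2)\one$ and $\operatorname{Cov}(Z,V\mid X)=-\sigma Aw$. So $Y$ is a linear function of $(X,Z)$ plus independent Gaussian noise, and its coefficient on $Z$ is
\[
\beta_\sigma=e_q-\sigma\vartheta\frac{\one}{\sqrt{mg}},\qquad\vartheta=\frac{rab\sqrt{mg}}{1-rma^2}.
\]
This vector is $s$-sparse and does not depend on the groups or the locations. Row $q$ of $A$ is zero, so $\operatorname{Cov}(Y,U)=\|\beta_\sigma\|_\Sigma\ge1$. Since $\operatorname{Var}(Y)=2$, we get $|c_1(0)|\ge1/(2\sqrt\pi)$. All these laws therefore lie in $\mathcal P(r,\ell)$.

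We have $\vartheta\le1$, because $rab\sqrt{mg}=(rma^2\cdot db^2)^{1/2}\le1/8$. The directions $\gamma_\sigma=\beta_\sigma/\|\beta_\sigma\|_2$ thus satisfy
\begin{equation}\label{eq:sep}
\dist(\gamma_+,\gamma_-)=\frac{2\vartheta}{\sqrt{1+\vartheta^2}}\ge\vartheta\ge\frac{c_0D_*\sqrt{\tau\log p}}{2n}\ge c\rho .
\end{equation}

\emph{Step 4: the mixtures are close.} Let $\bar P_\sigma$ be the law of $n$ copies of $(X,Z,V)$, averaged over $B$. Let $P_0$ be their law when $B=0$. For centered Gaussian densities $p_0,p_1,p_2$ with covariances $I$, $I+E_1$ and $I+E_2$, where $\|E_i\|_{\rm op}<1$, direct integration gives $\int p_1p_2/p_0=\det(I-E_1E_2)^{-1/2}$. With tildes denoting an independent copy of the construction,
\[
1+\chi^2(\bar P_\sigma,P_0)=\E\det(I-B_\sigma\widetilde B_\sigma^\top)^{-n}=\E\det(I-\Xi)^{-n}.
\]
Here the second equality is Sylvester's identity. The matrix $\Xi$ is indexed by $\cC=\{j:I_j=\widetilde I_j\}$ and has entries $\Xi_{jj'}=b^2+a^2|\widetilde G_j\cap G_{j'}|$. It is nonnegative, and its column sums are at most $db^2+rma^2\le1/4$.

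Put $O_j=\max_{j'\le d}|\widetilde G_j\cap G_{j'}|$. The column sums of $\Xi^{k-1}$ are at most $4^{1-k}$, so $\tr\Xi^k\le4^{1-k}\sum_{j\in\cC}(b^2+a^2O_j)$. Therefore
\begin{equation}\label{eq:logdet}
-n\log\det(I-\Xi)=n\sum_{k\ge1}\frac{\tr\Xi^k}{k}\le2c_0\Big(|\cC|\log p+\tau\sum_{j\in\cC}O_j\Big).
\end{equation}

We claim that, conditionally on $\cC$ and $G_1,\dots,G_d$,
\begin{equation}\label{eq:overlap}
\E\exp\Big(\tau\sum_{j\in\cC}O_j\Big)\le p^{|\cC|}.
\end{equation}
If $m=1$, this holds because $O_j\le1$. Let $m\ge2$, and fix a map $\iota:\cC\to\{1,\dots,d\}$. The sum $\sum_{j\in\cC}|\widetilde G_j\cap G_{\iota(j)}|$ consists of $m|\cC|$ indicators, one for each $j$ and each layer. Each indicator prescribes one value of one random permutation, and different indicators concern different permutations or different positions.

A uniform permutation of $g$ objects meets $k\le g$ prescriptions at distinct positions with probability at most $(g-k)!/g!\le(g!)^{-k/g}\le(e/g)^k$. By independence of the permutations, any $k$ of the indicators are all equal to one with probability at most $(e/g)^k$. Expanding the product of the factors $1+(e^\tau-1)\times\text{indicator}$ gives
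\[
\E\exp\Big(\tau\sum_{j\in\cC}|\widetilde G_j\cap G_{\iota(j)}|\Big)\le(1+e^{\tau+1}/g)^{m|\cC|}\le\exp(e^2|\cC|).
\]
Sum over the $d^{|\cC|}$ maps $\iota$. Since $d\exp(e^2)\le p$ for large $p$, \eqref{eq:overlap} follows.

Combine \eqref{eq:logdet} with \eqref{eq:overlap}, using Jensen's inequality for the power $2c_0\le1$. The size $|\cC|$ is binomial, with $d$ trials and success probability at most $2d/p$. Hence
\[
1+\chi^2(\bar P_\sigma,P_0)\le\E\,p^{4c_0|\cC|}\le\exp(2p^{\epsilon}d^2/p)\le\exp(8p^{-\epsilon})\le5/4
\]
for large $p$. Each mixture is then within total variation distance $1/4$ of $P_0$, so the two are within $1/2$ of each other. Every test between them has average error probability at least $1/4$. It follows that every estimator has error at least $\dist(\gamma_+,\gamma_-)/2$, with probability at least $1/4$, under some law in the construction. By \eqref{eq:sep}, this proves (b) and (c). \qed

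\end{document}
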